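# Progressive hedging with a slowly increasing penalty for stochastic conic programs with sparsity and rank regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the progressive hedging method (PHM) for stochastic conic programs with finitely many scenarios, compact scenario sets and a Slater point. The objective is a locally Lipschitz cost, possibly nonconvex and coupling the stages, plus regularizers that may be non-Lipschitz or discontinuous. The data are semialgebraic or, more generally, definable. Two families of regularizers are treated. The first contains $\ell_0$, $\ell_p$, group sparsity and the 0/1 loss, and needs no further qualification. The second contains the rank and the Schatten-$p$ penalties, and needs the basic qualification.

Let the penalties $r_k$ be nondecreasing, with $r_k\to\infty$ and $\sum_k 1/r_k=\infty$. We prove that, from any starting point, every accumulation point of the otherwise unmodified PHM is feasible and stationary in a Clarke sense. Both conditions on $r_k$ are necessary for this class. For convex costs with $\ell_0$ terms, the accumulation points are local minimizers. A linear example with $\ell_0$ terms cycles for arbitrarily large fixed penalties.

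**Keywords:** Stochastic conic program, progressive hedging, discontinuous regularizer, rank minimization

**MSC:** 90C15, 90C26, 49J52

## 1 Introduction

Let scenarios $i\in[K]:=\{1,\dots,K\}$ have probabilities $p_i>0$. We consider the two-stage program

$$\min_{x,y_1,\dots,y_K}\ \sum_{i=1}^K p_i\,[f_i(x,y_i)+P_i(x,y_i)]\qquad\text{s.t.}\quad (x,y_i)\in C_i,\ \ i\in[K]. \tag{1}$$

The set $C_i$ collects the linear and conic constraints of the first stage and of scenario $i$. Call $\psi:[0,\infty)\to[0,\infty)$ a *profile* if it is nondecreasing, $\psi(0)=0$, and it is $C^1$ on $(0,\infty)$. A profile may jump or have infinite slope at $0$. The standing assumptions are as follows.

**A1.** Each $C_i$ is compact and convex, and some $(x^\circ,y_1^\circ,\dots,y_K^\circ)$ has $(x^\circ,y_i^\circ)\in\operatorname{ri}C_i$ for all $i$.

**A2.** Each $f_i$ is locally Lipschitz.

**A3.** One of the following holds.

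- (a) Each $P_i$ is a finite sum of terms $\psi(g(\cdot))$, where $\psi$ is a profile and $g\ge0$ is a finite convex function.
- (b) Each $P_i$ is a finite sum of terms $\sum_l\psi(\sigma_l(\mathcal Y(\cdot)))$, where $\psi$ is a profile, $\mathcal Y$ is a $C^2$ matrix-valued map, and the $\sigma_l$ are singular values.

**A4.** Either all these data are definable in one o-minimal structure, or A3(a) holds with convex $f_i$ and with profiles that are constant on $(0,\infty)$.

Case (a) includes $\|Ux+u\|_0$, $\|Ux+u\|_p^p$ for $0<p<1$, their group versions, and fixed charges for violating convex constraints. Case (b) includes the rank and the Schatten-$p$ penalties. Lipschitz regularizers, such as SCAD or capped $\ell_1$, belong in $f_i$.

Rockafellar and Wets [15] introduced the PHM and proved its convergence for convex problems. For nonconvex problems they showed that the limit is stationary if the iterates happen to converge. Rockafellar [14] obtained local convergence when convexity can be elicited. The lack of a global theory has motivated other decomposition methods [12, 21].

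Zhang and Wang [21] treat (1) with smooth convex costs that separate between the stages. They replace the regularizers by Moreau envelopes, linearize the concave parts, and run the convex PHM as the innermost of three loops. They leave costs that couple the stages for future work.

The PHM is an instance of the alternating direction method of multipliers (ADMM). The standard nonconvex theory of ADMM and Douglas–Rachford splitting controls the multipliers through a block with Lipschitz gradient [1, 11, 19]. The PHM has no such block: one block is the constrained scenario cost, and the other is the indicator of a subspace.

Several papers relax this requirement. Zhang and Luo [22] handle smooth costs on polyhedra by adding a smoothing sequence. Yuan [20] combines increasing penalties with smoothing when one block is Lipschitz. See also [2, 7]. Slowly increasing penalties appear for smooth problems in [13]. For $\ell_0$ models, rapidly increasing penalties force the iterates to converge [18], but this does not make the limit stationary. To our knowledge, global convergence of the unmodified PHM to stationary points has not been proved for constrained problems with discontinuous regularizers.

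In this paper we show that the PHM itself is enough under A1–A4. Suppose that

$$r_k\le r_{k+1},\qquad r_k\to\infty,\qquad \sum_k 1/r_k=\infty. \tag{2}$$

Then all accumulation points are feasible and stationary (Theorem 1). Case (a) needs no qualification on the regularizers. Case (b) needs the basic qualification at the accumulation points, and averaged PHM multipliers then certify stationarity. We do not assume that the multipliers are bounded. The last two conditions in (2) are necessary (Theorem 3).

The proof compares the iterates with feasible points that have the same zeros as the nearby accumulation point. In case (a), the unbounded subgradients then enter the Fejér identity with a favorable sign. In case (b), the curvature of the rank strata spoils this sign. We control the error with a potential built from the distances to all the strata.

The passage to limit curves follows the differential inclusion method of [4, 6]; see [8] for constant steps. Hierarchies of neighborhoods of strata are used for Lipschitz subgradient methods in [9].

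Sect. 2 collects preliminaries, and Sect. 3 defines stationarity. Sect. 4 proves convergence. Sect. 5 treats the portfolio model of [21], and Sect. 6 gives the counterexamples.

## 2 Notation and preliminaries

We write $\Pi_S$, $T_S$ and $N_S$ for the projection, tangent cone and limiting normal cone of a set $S$. The limiting, horizon and Clarke subdifferentials are $\partial$, $\partial^\infty$ and $\partial^\circ$ [16]. For locally Lipschitz $h$, the Clarke derivative $h^\circ(s;d)=\max_{g\in\partial^\circ h(s)}\langle g,d\rangle$ is jointly upper semicontinuous. Matrices carry the Frobenius norm.

The first lemma is the projection formula of [5], together with the definable Sard theorem.

**Lemma 1.** *Let $h$ be definable and locally Lipschitz on an open set containing a definable set $S$. Then $S$ is a finite disjoint union of definable $C^2$ manifolds $M$ such that $h|_M$ is $C^2$ and has finitely many critical values, and*
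$$h^\circ(s;d)=D(h|_M)(s)d\qquad(s\in M,\ d\in T_M(s)).$$

The second is classical; see [17].

**Lemma 2.** *Let $\varphi$ be continuous on $[0,\infty)$, and Lipschitz on each of countably many sets covering $[0,\infty)$. If its lower right Dini derivative is nonpositive almost everywhere, then $\varphi$ is nonincreasing.*

*Proof.* Otherwise $\varphi_\varepsilon(t)=\varphi(t)-\varepsilon t$ satisfies $\varphi_\varepsilon(t_1)<\varphi_\varepsilon(t_2)$ for some $\varepsilon>0$ and $t_1<t_2$. For each intermediate value, take the last time in $[t_1,t_2]$ at which it is attained. At these times the Dini derivative of $\varphi$ is at least $\varepsilon$, so they form a null set. Its image is an interval, although $\varphi_\varepsilon$ maps null sets to null sets. ∎

## 3 Optimality condition

Give each scenario its own copy $x_i$ of $x$. Put $s_i=(x_i,y_i)$, and let $H$ be the space of vectors $s=(s_1,\dots,s_K)$ with inner product $\sum_i p_is_i^Ts_i'$. Set
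$$\mathcal N=\{s:x_1=\dots=x_K\},\qquad C=\prod_iC_i,\qquad f=\sum_ip_if_i,\qquad P=\sum_ip_iP_i.$$
Then (1) is the problem of minimizing $f+P$ over $\Phi=C\cap\mathcal N$, and there is a point $s^\circ\in\mathcal N\cap\operatorname{ri}C$. The proofs use no other property of the subspace $\mathcal N$.

To each $\bar s\in\Phi$ we attach a *pattern*, a set $\Phi_{\bar s}$ and a function $f_{\bar s}$.

In case (a), write $P=\sum_j\psi_j\circ g_j$. The pattern is $J=\{j:g_j(\bar s)=0\}$, and
$$\Phi_{\bar s}=\{s\in\Phi:g_j(s)=0,\ j\in J\},\qquad f_{\bar s}=f+\sum_{j\notin J}\psi_j\circ g_j.$$

In case (b), arrange all the matrices in one block-diagonal matrix $\mathcal Y(s)$, so that $P=\Psi\circ\mathcal Y$. The pattern is the list of ranks of the blocks of $\mathcal Y(\bar s)$. Put
$$\Phi_l=\{s\in\Phi:\operatorname{rank}\mathcal Y(s)\le l\},\qquad \Phi_{\bar s}=\Phi_{\operatorname{rank}\mathcal Y(\bar s)}.$$
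Let $f_{\bar s}$ be $f$ plus the terms of $P$ whose singular values are nonzero at $\bar s$. The sum of these terms is $C^1$ near $\bar s$ [10].

In both cases there are finitely many patterns. The function $f_{\bar s}$ depends only on the pattern, and is Lipschitz near each point with that pattern.

Let $F$ be obtained from $f+P$ by removing the jumps, that is, by replacing $\psi(t)$ with $\psi(t)-\psi(0+)$ for $t>0$. Then $F$ is continuous on $H$, and $F-f_{\bar s}$ is constant on the points with the pattern of $\bar s$.

**Definition 1.** A point $\bar s\in\Phi$ is *stationary* if $f_{\bar s}^\circ(\bar s;d)\ge0$ for all $d\in T_{\Phi_{\bar s}}(\bar s)$.

Local minimizers are stationary, because $f+P=f_{\bar s}$ on $\Phi_{\bar s}$ near $\bar s$. Call a profile *steep* if $\psi(t)/t\to\infty$ as $t\downarrow0$. The profiles of $\ell_0$, $\ell_p$, rank and Schatten-$p$ are steep.

**Proposition 1.** *In case (a), let $\bar s$ be stationary.*

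*(i) If $f$ is convex and each profile is a positive constant on $(0,\infty)$, then $\bar s$ is a local minimizer.*

*(ii) Let $f$ be $C^1$, let $g_j(s)=\|U_js+u_j\|$, and let the profiles be steep. If $N_{\Phi_{\bar s}}(\bar s)=N_\Phi(\bar s)+\sum_{j\in J}\operatorname{range}U_j^*$, then*
$$0\in\nabla f(\bar s)+\sum_jU_j^*\,\partial(\psi_j\circ\|\cdot\|)(U_j\bar s+u_j)+N_\Phi(\bar s). \tag{3}$$

*Proof.* (i) The point $\bar s$ minimizes $f$ on the convex set $\Phi_{\bar s}$. Nearby feasible points outside this set pay an additional fixed charge.

(ii) Stationarity says that $-\nabla f_{\bar s}(\bar s)\in N_{\Phi_{\bar s}}(\bar s)$. For $j\in J$, steepness makes the subdifferential in (3) the whole space. ∎

Under the Slater condition of [21], inclusion (3) is the KKT condition of that paper. The normal cone identity in (ii) always holds when $\Phi$ is polyhedral.

We now describe the subgradients in case (b). Let $n$ be the largest possible rank. For a block-diagonal $Y$, pool the singular value decompositions of its blocks:
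$$Y=\sum_{i\le n}\sigma_iu_iq_i^T,\qquad\sigma_1\ge\dots\ge\sigma_n\ge0.$$
If $\sigma_i>0$, put $\mu_i=\psi'(\sigma_i)\ge0$, using the profile of the corresponding block. Otherwise put $\mu_i=0$. Within the block-diagonal matrices, define
$$G_l(Y)=\sum_{i\le l}\mu_iu_iq_i^T,\qquad \mathcal V(Y)=\{V:VY^T=0,\ Y^TV=0\},\qquad \mathcal G(Y)=G_n(Y)+\mathcal V(Y).$$
Suppose $Y\to\bar Y$ with $\operatorname{rank}\bar Y=l$, and let $Y^{(l)}$ be the rank-$l$ truncation of $Y$. Then, for $V\in\mathcal G(Y)$,
$$G_l(Y)\to G_n(\bar Y),\qquad V-G_l(Y)\in\mathcal V(Y^{(l)}),\qquad Y^{(l)}\to\bar Y. \tag{4}$$

The manifold of matrices with the block ranks of $Y$ has normal space $\mathcal V(Y)$. The gradient of $\Psi$ along it is $G_n(Y)$. Hence regular subgradients lie in $\mathcal G(Y)$, and (4) gives
$$\partial\Psi(Y)\subseteq\mathcal G(Y),\qquad\partial^\infty\Psi(Y)\subseteq\mathcal V(Y).$$
Both inclusions are equalities for steep profiles [10].

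The basic qualification at $\bar s\in\Phi$ is
$$V\in\mathcal V(\mathcal Y(\bar s)),\quad-\mathcal Y'(\bar s)^*V\in N_\Phi(\bar s)\quad\Longrightarrow\quad V=0. \tag{Q}$$
For steep profiles and affine $\mathcal Y$, this is the conjunction of assumptions A7 and A11 of [21].

**Lemma 3.** *The function $F$ takes finitely many values at stationary points. Moreover, $\Phi$ has a finite Borel partition into sets $M$ of constant pattern with the following property.*

*Let $s(t)\in M$ for $t$ in a set $I$, and let $t_0\in I$ be a two-sided limit point of $I$. If $s$ and $F\circ s$ are differentiable along $I$ at $t_0$, then, with $\bar s=s(t_0)$,*
$$(F\circ s)'(t_0)=-f_{\bar s}^\circ(\bar s;-\dot s(t_0)). \tag{5}$$

*Proof.* In the definable case, apply Lemma 1 to $f_{\bar s}$ on the set of points of each pattern. This gives (5). It also shows that a stationary point in $M$ is a critical point of $F|_M$.

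In the convex case of A4, partition by pattern. Here $F=f$, and the Clarke derivative is the ordinary directional derivative, so left difference quotients give (5). Each stationary value is the minimum of $f$ on one of the finitely many sets $\Phi_{\bar s}$. ∎

## 4 Solution method

### 4.1 Progressive hedging method

**Algorithm 1 (PHM).** Choose $s^0\in\mathcal N$, $w^0\in\mathcal N^\perp$ and nondecreasing penalties $r_k>0$. For $k=0,1,\dots$, do the following.

**Step 1.** For each $i\in[K]$, find a minimizer $\hat s_i^k$ over $C_i$ of
$$f_i(s_i)+P_i(s_i)+(w_i^k)^Ts_i+\tfrac{r_k}{2}\|s_i-s_i^k\|^2.$$

**Step 2.** Set $s^{k+1}=\Pi_{\mathcal N}\hat s^k$ and $w^{k+1}=w^k+r_k(\hat s^k-s^{k+1})$.

A global minimizer exists by lower semicontinuity. The convergence proofs need only a *local* minimizer whose value is at most the value at $\Pi_{C_i}(s_i^k-w_i^k/r_k)$.

Let $\mathcal L=\operatorname{span}(C-C)$ and $E=\mathcal L+\mathcal N$, so that $C\subset E$. The component of $w^k$ in $E^\perp$ is constant and does not affect Step 1. We therefore assume that it is zero.

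Choose $\rho>0$ so that $C$ contains the ball of radius $\rho$ about $s^\circ$ in $s^\circ+\mathcal L$. Then
$$\langle\eta,s^\circ-s\rangle\le-\rho\|\Pi_{\mathcal L}\eta\|\quad(\eta\in N_C(s)),\qquad N_C(s)\cap\mathcal N^\perp\cap E=\{0\}\quad(s\in\Phi), \tag{6}$$
where the second statement follows from the first.

Put $\gamma_k=1/r_k$ and
$$z^k=s^k-\gamma_kw^k,\qquad\tilde z^k=s^{k+1}-\gamma_kw^{k+1},\qquad v^k=\frac{z^k-\hat s^k}{\gamma_k},\qquad\Delta_k=\|\hat s^k-s^k\|.$$
These vectors lie in $E$, and $v^k$ is a regular subgradient of $f+P+\delta_C$ at $\hat s^k$. We have
$$\tilde z^k=\Pi_{\mathcal N}\hat s^k+\Pi_{\mathcal N^\perp}(z^k-\hat s^k),\qquad\|\tilde z^k-z^k\|=\Delta_k,\qquad\gamma_kv^k=s^k-s^{k+1}-\gamma_kw^{k+1}. \tag{7}$$

For $b\in\mathcal N$, splitting along $\mathcal N\oplus\mathcal N^\perp$ gives $\langle z^k-\tilde z^k,\tilde z^k-b\rangle=\gamma_k\langle v^k,\hat s^k-b\rangle$. Since $\gamma_{k+1}\le\gamma_k$, we obtain the Fejér identity familiar from the convex theory:
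$$\|z^{k+1}-b\|^2\le\|\tilde z^k-b\|^2=\|z^k-b\|^2-\Delta_k^2+2\gamma_k\langle v^k,b-\hat s^k\rangle. \tag{8}$$
Also, $\|\hat s^k-b\|\le\|z^k-b\|+\Delta_k$ and $\|z^k-s^k\|\le\operatorname{dist}(z^k,\Phi)$.

**Lemma 4.** *For every $\varepsilon>0$ there is $\bar\gamma>0$ such that $\lim_k\gamma_k<\bar\gamma$ implies*
$$\limsup_k\big(\operatorname{dist}(z^k,\Phi)+\|\hat s^k-z^k\|\big)\le\varepsilon.$$

*Proof.* Let $B$ be the oscillation of $f+P$ on $C$, which is finite. The value condition in Step 1 and the projection inequality give
$$\|\hat s^k-\Pi_Cz^k\|\le\sqrt{2B\gamma_k}.$$
Thus $\|\tilde z^k-Tz^k\|\le\sqrt{2B\gamma_k}$, where $Tz=\Pi_{\mathcal N}\Pi_Cz+\Pi_{\mathcal N^\perp}(z-\Pi_Cz)$. With $\eta=z-\Pi_Cz$, the computation behind (8) gives
$$\|Tz-b\|^2=\|z-b\|^2-\|Tz-z\|^2+2\langle\eta,b-\Pi_Cz\rangle\le\|z-b\|^2\qquad(b\in\Phi). \tag{9}$$

On $E$, the expression $\|\Pi_{\mathcal L}\eta\|+\|\Pi_{\mathcal N}\eta\|$ is a norm. For $z=z^k$ with $k\ge1$, we have $\|\Pi_{\mathcal N}\eta\|\le\operatorname{diam}C$. By (6) and (9), there are therefore $R,c>0$ such that
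$$\|Tz^k-s^\circ\|\le\|z^k-s^\circ\|-c\qquad\text{whenever }\|z^k-s^\circ\|\ge R.$$
If $\bar\gamma$ is small, $z^k$ eventually stays in the ball of radius $R+1$ about $s^\circ$.

If $z\in E$ and $Tz=z$, then $\Pi_Cz\in\Phi$ and $\eta\in\mathcal N^\perp$, so $z\in\Phi$ by (6). Hence $T$ strictly decreases the distance to $\Phi$ on $E\setminus\Phi$. By compactness, the decrease is bounded below on the part of the ball in $E$ where this distance is at least $\varepsilon/4$. For small $\bar\gamma$, we eventually have $\operatorname{dist}(z^k,\Phi)\le\varepsilon/3$. Finally, $\|\hat s^k-z^k\|\le\operatorname{dist}(z^k,\Phi)+\sqrt{2B\gamma_k}$. ∎

### 4.2 Local estimates

The iterates may approach a set $\Phi_{\bar s}$ very quickly. The next lemma shows that they can leave it, or move along it, only at bounded speed when iteration $k$ is assigned the duration $\gamma_k$.

**Lemma 5.** *Let $\bar s\in\Phi$, and in case (b) assume (Q) at $\bar s$. There are $\delta,L>0$, depending only on the problem and on $\bar s$, with the following property. Call iteration $k$ local if $\|z^k-\bar s\|\le\delta$ and $\gamma_k+\|\hat s^k-z^k\|\le\delta$.*

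*For local $k$ there are $\lambda_k\ge0$ such that, for every $b\in\Phi_{\bar s}$ with $\|b-\bar s\|\le\delta$,*
$$\langle v^k,b-\hat s^k\rangle\le f_{\bar s}^\circ(\hat s^k;b-\hat s^k)+\lambda_k\|b-\hat s^k\|^2. \tag{10}$$
*If iterations $k,\dots,k'-1$ are local, then*
$$\|z^{k'}-b\|+\sum_{k\le j<k'}\gamma_j\lambda_j\le L\Big(\|z^k-b\|+\sum_{k\le j<k'}\gamma_j\Big). \tag{11}$$

*Proof in case (a).* Choose $\delta$ and $L\ge1$ so that $f_{\bar s}$ is $L$-Lipschitz within distance $3\delta$ of $\bar s$. The segment from $\hat s^k$ to $b$ lies in $C$. For $j\in J$, convexity gives
$$g_j(\hat s^k+t(b-\hat s^k))\le(1-t)g_j(\hat s^k).$$
So none of the terms indexed by $J$ exceeds its initial value along this segment. Local minimality of $\hat s^k$ now gives (10) with $\lambda_k=0$. By (8),
$$\|z^{k+1}-b\|^2\le\|z^k-b\|^2-\Delta_k^2+2L\gamma_k(\|z^k-b\|+\Delta_k)\le(\|z^k-b\|+L\gamma_k)^2.$$
This proves (11).

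*Proof in case (b).* Let $l_0=\operatorname{rank}\mathcal Y(\bar s)$. Fix a local iteration, omit the index $k$, and put $e=\Delta+\gamma$. The numbers $\sigma_i,\mu_i$ refer to $Y=\mathcal Y(\hat s)$, with the conventions $\sigma_0=1$ and $\sigma_{n+1}=0$. For $l_0\le l\le n$, let $d_l(\cdot)=\operatorname{dist}(\cdot,\Phi_l)$, and write $d_l$ for $d_l(z)$.

**Step 1: three estimates.** For small $\delta$, condition (Q) and closedness of graphs show that $V\in\mathcal V(Y)$ and $-\mathcal Y'(\hat s)^*V\in N_C(\hat s)$ force $V=0$. This is the qualification for the chain and sum rules [16, Theorem 10.6, Corollary 10.9]. Hence
$$v=g+\eta+\mathcal Y'(\hat s)^*V,\qquad g\in\partial^\circ f(\hat s),\quad\eta\in N_C(\hat s),\quad V\in\mathcal G(Y). \tag{12}$$

Near $\bar s$, every such representation with $v\in E$ satisfies $\|v\|+\|V\|\le\kappa(1+\|\Pi_{\mathcal N}v\|)$ for some constant $\kappa$. If not, divide a violating sequence by $\|v\|+\|V\|$ and use (4). In the limit,
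$$v\in\mathcal N^\perp\cap E,\qquad V\in\mathcal V(\mathcal Y(\bar s)),\qquad v-\mathcal Y'(\bar s)^*V\in N_C(\bar s),\qquad\|v\|+\|V\|=1.$$
Then (Q) gives $V=0$ and (6) gives $v=0$, a contradiction. By (7), we conclude that
$$\|z-\hat s\|+\gamma\|V\|\le\kappa e. \tag{13}$$
We enlarge $\kappa\ge1$ twice more in this step.

By A1, $\operatorname{dist}(s,\Phi)$ is at most a constant times $\operatorname{dist}(s,\mathcal N)$ for $s\in C$ [3]. The normal cone to $\{\operatorname{rank}\le l\}$ at $\mathcal Y(\bar s)$ lies in $\mathcal V(\mathcal Y(\bar s))$. So (Q) gives metric regularity [16, Example 9.44]: for $s\in\Phi$ near $\bar s$, the distance $d_l(s)$ is at most a constant times $\sigma_{l+1}(\mathcal Y(s))$. Combining these facts with (13), we get
$$d_l\le\kappa(\sigma_{l+1}+e). \tag{14}$$

Next let $b\in\Phi_l$ and $h=\|b-\hat s\|$. We claim that $\kappa h\le\sigma_l$, with $\sigma_l>0$, implies
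$$\langle v,b-\hat s\rangle\le\langle g+\mathcal Y'(\hat s)^*G_l(Y),b-\hat s\rangle-\sum_{i>l}\mu_i\sigma_i+\kappa\|V\|\frac{h^2}{\sigma_l}. \tag{15}$$

Write $\mathcal Y(b)$ in the singular bases of $Y$, as a $2\times2$ block matrix $(B_{ij})$ with $B_{11}$ of size $l\times l$. For large $\kappa$, the least singular value of $B_{11}$ is at least $\sigma_l/2$. Since $\operatorname{rank}\mathcal Y(b)\le l$,
$$B_{22}=B_{21}B_{11}^{-1}B_{12}=O(h^2/\sigma_l).$$
For $l=0$ we simply have $B_{22}=0$.

The matrix $V-G_l(Y)$ is supported on the lower right block, and its inner product with $Y$ is $\sum_{i>l}\mu_i\sigma_i$. Now (15) follows from (12), because $\langle\eta,b-\hat s\rangle\le0$ and $\mathcal Y'(\hat s)(b-\hat s)=\mathcal Y(b)-Y+O(h^2)$.

**Step 2: one level.** There is $\kappa_1\ge\kappa$ with the following property. Whenever $0<\varepsilon\le1/(4\kappa^2)$ and
$$d_l+e\le4\kappa\varepsilon\sigma_l, \tag{16}$$
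we have
$$d_l(\tilde z)-d_l\le\kappa_1\Big(\gamma+\gamma\sum_{l_0<i\le l}\mu_i+\varepsilon e\Big)-\frac{\Delta^2+\gamma\sum_{i>l}\mu_i\sigma_i}{\kappa_1(d_l+e)}. \tag{17}$$

To see this, let $b$ be a point of $\Phi_l$ nearest to $z$. Then $h\le d_l+\Delta$, so (15) applies. The vector $g$ and the $\mu_i$ with $i\le l_0$ are bounded. Let $\beta$ be a sufficiently large fixed multiple of $\gamma+\gamma\sum_{l_0<i\le l}\mu_i+\varepsilon e$. By (8), (13) and (15),
$$\begin{aligned}d_l(\tilde z)^2&\le d_l^2-\Delta^2+2\beta(d_l+\Delta)-2\gamma\sum_{i>l}\mu_i\sigma_i\\&\le(d_l+2\beta)^2-\tfrac12\Delta^2-2\gamma\sum_{i>l}\mu_i\sigma_i.\end{aligned}$$
Since $\mu_i\le\|V\|$, estimate (13) bounds $\beta$ by a fixed multiple of $e$. The inequality $\sqrt{a^2-c}\le a-c/(2a)$ now gives (17), with $\kappa_1$ independent of $\varepsilon$.

**Step 3: the potential.** For $l=n,n-1,\dots,l_0$, define in turn
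$$\pi_l=\prod_{m>l}\varepsilon_m,\qquad\omega_l=\frac{8\kappa_1^3}{\pi_l}\Big(1+\sum_{m>l}\omega_m\Big),\qquad\varepsilon_l=\frac1{4\kappa_1(n+1)\omega_l}.$$
Define the functions
$$D_{l_0}=d_{l_0},\qquad D_l=\min\{d_l,\varepsilon_lD_{l-1}\},\qquad\Theta=\sum_{l=l_0}^n\omega_lD_l.$$
Each $D_l$ is 1-Lipschitz. We show that, after decreasing $\delta$,
$$\Theta(\tilde z)\le\Theta(z)-\Delta+L_1\gamma \tag{18}$$
for a constant $L_1$. This is clear if $\Delta<\gamma$, so assume $e\le2\Delta$.

Call a level $l$ *active* if $D_l(z)=d_l$. The level $l_0$ is active. By (14), the largest active level satisfies $\pi_ld_l=D_n\le d_n\le\kappa e$. Let $l^*$ be the smallest active level with $\pi_ld_l\le\kappa e$.

Consider consecutive active levels $l<l'\le l^*$. Then
$$\varepsilon_{l'}D_{l'-1}\ge\pi_ld_l>e\qquad\text{and}\qquad\varepsilon_{l'}D_{l'-1}\ge d_{l'}.$$
Using $D_{l'-1}\le d_{l'-1}$ and (14), we find
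$$d_{l'}+e\le2\varepsilon_{l'}D_{l'-1}\le2\kappa\varepsilon_{l'}(\sigma_{l'}+e).$$
Hence $e\le\sigma_{l'}$, and (16) holds at $l'$ with $\varepsilon=\varepsilon_{l'}$. Moreover,
$$\pi_l(d_l+e)\le D_{l'-1}+e\le3\kappa\sigma_{l'}. \tag{19}$$
Condition (16) also holds at $l_0$ with $\varepsilon=\varepsilon_{l_0}$ when $\delta$ is small, since $\sigma_{l_0}$ stays away from zero. Thus (17) holds at every active level $l\le l^*$.

For a level $m$, let $l$ be the largest active level not exceeding $m$. Then
$$D_m(\tilde z)-D_m(z)\le\varepsilon_{l+1}\cdots\varepsilon_m\,(d_l(\tilde z)-d_l).$$
Use this bound if $l\le l^*$, and the Lipschitz bound otherwise. The result is
$$\Theta(\tilde z)-\Theta(z)\le\sum_{l\le l^*\text{ active}}A_l\,(d_l(\tilde z)-d_l)+\Delta\sum_{m>l^*}\omega_m,\qquad\omega_l\le A_l\le2\omega_l.$$
Insert (17) and collect the terms.

- *The terms $\gamma\mu_i$.* Let $l<i\le l'$, with $l,l'$ as above. The positive coefficients of $\gamma\mu_i$ total at most $2\kappa_1\sum_{m>l}\omega_m$. By (19), level $l$ contributes a negative coefficient of size at least $\omega_l\pi_l/(3\kappa\kappa_1)$, which is larger.
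- *The curvature terms.* They total at most $\sum_l2\omega_l\kappa_1\varepsilon_le\le\Delta$.
- *The term $\Delta^2$ at level $l^*$.* Since $d_{l^*}+e\le4\kappa\Delta/\pi_{l^*}$, it contributes at most $-2\Delta(1+\sum_{m>l^*}\omega_m)$.

The other terms from (17) are nonpositive or $O(\gamma)$. This proves (18).

**Step 4: conclusion.** By (8), $d_l(z^{k+1})\le d_l(\tilde z^k)$ for every $l$. Hence $\Theta(z^{k+1})\le\Theta(\tilde z^k)$. Also $0\le\Theta(z)\le\|z-b\|\sum_l\omega_l$ for $b\in\Phi_{l_0}$. Summing (18) gives
$$\sum_{k\le j<k'}\Delta_j\le L_2\Big(\|z^k-b\|+\sum_{k\le j<k'}\gamma_j\Big). \tag{20}$$

Inequality (15) at $l=l_0$ gives (10), with $\lambda_k$ a fixed multiple of $\|V^k\|$. Finally, (11) follows from (13), (20) and $\|z^{j+1}-b\|\le\|z^j-b\|+\Delta_j$. ∎

### 4.3 Theoretical guarantee for global convergence

A *run* is a sequence generated by Algorithm 1 with $\sum_k\gamma_k=\infty$. A tail of a run is again a run. The *error* of a run is
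$$\sup_k\big(\gamma_k+\operatorname{dist}(z^k,\Phi)+\|\hat s^k-z^k\|\big).$$
Its *curve* $z(t)$ interpolates the points $z^k$ linearly at the times $\sum_{j<k}\gamma_j$. Each step $\|z^{k+1}-z^k\|$ is at most four times the error.

In the next two lemmas, $z_\nu$ are the curves of runs whose errors tend to zero. In case (b), we assume (Q) at every subsequential limit of points $z_\nu(\tau_\nu)$ with $\tau_\nu\ge0$.

**Lemma 6.** *For any $\tau_\nu\ge0$, a subsequence of $z_\nu(\tau_\nu+\cdot)$ converges locally uniformly to a continuous curve $s:[0,\infty)\to\Phi$. For every such limit, $F\circ s$ is nonincreasing. If $F\circ s$ is constant, then $s$ is constant and its value is stationary.*

*Proof.* Suppose that $z_\nu(t_\nu)\to\bar s$ and $h_\nu\downarrow0$. Apply (11) with $b=\bar s$, up to the first iteration that is not local. It shows that the curves cannot leave the local region within time $h_\nu$, and that $z_\nu(t_\nu+h_\nu)\to\bar s$. The curves are therefore asymptotically equicontinuous, and the Arzelà–Ascoli theorem gives the limit $s$.

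Fix $t_0$ and put $\bar s=s(t_0)$. For $t<t'$ near $t_0$ with $s(t)\in\Phi_{\bar s}$, inequality (11) with $b=s(t)$ yields
$$\|s(t')-s(t)\|\le L(t'-t). \tag{21}$$

Next, sum (8) over the iterations corresponding to $[t_0,t']$ and insert (10). By (11) with $b=\bar s$, the sum of the $\gamma_j\lambda_j$ is at most $L(t'-t_0)+o(1)$. Upper semicontinuity of the Clarke derivative gives, for $b\in\Phi_{\bar s}$ near $\bar s$,
$$\limsup_{t'\downarrow t_0}\frac{\|s(t')-b\|^2-\|\bar s-b\|^2}{2(t'-t_0)}\le f_{\bar s}^\circ(\bar s;b-\bar s)+L\|b-\bar s\|^2. \tag{22}$$

Let $I_M=\{t:s(t)\in M\}$, with $M$ from Lemma 3. By (21), both $s$ and $F\circ s$ are locally Lipschitz on $I_M$. Hence almost every $t_0\in I_M$ is a two-sided limit point at which both are differentiable along $I_M$.

At such a time, $\pm\dot s\in T_{\Phi_{\bar s}}(\bar s)$, and the left side of (22) is at least $-\langle\dot s,b-\bar s\rangle$. Letting $b\to\bar s$ along a tangent direction gives
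$$-\langle\dot s,d\rangle\le f_{\bar s}^\circ(\bar s;d)\qquad(d\in T_{\Phi_{\bar s}}(\bar s)). \tag{23}$$
Take $d=-\dot s$ and use (5). Then $(F\circ s)'\le-\|\dot s\|^2$ along $I_M$. By Lemma 2, $F\circ s$ is nonincreasing.

If $F\circ s$ is constant, then $\dot s=0$ almost everywhere. Applying Lemma 2 to the coordinates of $\pm s$ shows that $s$ is constant. Now (23) is Definition 1. ∎

**Lemma 7.** *Let $\Lambda_\nu$ be the interval of accumulation values of $F(z_\nu(t))$ as $t\to\infty$. Its length tends to zero. If $a_\nu$ is an accumulation point of $z_\nu$ and $a_\nu\to\bar s$, then $\bar s$ is stationary.*

*Proof.* Suppose the lengths do not tend to zero. Along a subsequence, there are fixed $\theta_1<\theta_2$ in the interior of every $\Lambda_\nu$. By Lemma 3, we may assume that $\theta_1$ is not a stationary value.

Choose $\tau_\nu<\tau_\nu'$ so that $F\circ z_\nu$ equals $\theta_1$ at $\tau_\nu$, equals $\theta_2$ at $\tau_\nu'$, and is at least $\theta_1$ in between. Take a limit curve starting at $\tau_\nu$. If $\tau_\nu'-\tau_\nu$ has a bounded subsequence, then $F$ increases along this curve. Otherwise $F$ is constantly $\theta_1$ along it. Both possibilities contradict Lemma 6.

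For the second claim, choose $\tau_\nu$ so large that $\|z_\nu(\tau_\nu)-a_\nu\|\le1/\nu$ and $F\circ z_\nu$ stays within $1/\nu$ of $\Lambda_\nu$ from then on. The limit curve starts at $\bar s$, and $F$ is constant along it. Apply Lemma 6. ∎

**Theorem 1 (Convergence of PHM).** *Assume A1–A4 and (2), and start Algorithm 1 anywhere. In case (b), assume (Q) at every accumulation point of $\{s^k\}$. Then the following statements hold.*

*(i) The sequence $\{s^k\}$ is bounded, $\hat s^k-s^k\to0$, and $F(s^k)$ converges. Every accumulation point is feasible and stationary.*

*(ii) If there are finitely many stationary points, the whole sequence converges.*

*(iii) In case (b), let $s^{k_\nu}\to\bar s$. Let $\bar w_\nu$ be the average of $w^{k+1}$, with weights $\gamma_k$, over the shortest block of indices that starts at $k_\nu$ and has total weight at least one. Then $\{\bar w_\nu\}$ is bounded, and each accumulation point $\bar w\in\mathcal N^\perp$ satisfies*
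$$-\bar w\in\partial^\circ f(\bar s)+\mathcal Y'(\bar s)^*\mathcal G(\mathcal Y(\bar s))+N_C(\bar s). \tag{24}$$
*For $C^1$ costs and steep profiles, this is the KKT condition with limiting subgradients.*

*Proof.* (i) By Lemma 4, the errors of the tails of the run tend to zero. In particular, $s^k$, $\hat s^k$ and $z^k$ approach one another and the compact set $\Phi$. Apply Lemma 7 to these tails.

(ii) Since $s^{k+1}-s^k\to0$, the set of accumulation points is connected.

(iii) All limit curves are constant, by (i) and Lemma 6. So the iterates in the chosen blocks converge uniformly to $\bar s$. By (12), (13) and (20), the weighted averages of $\|v^k\|$, $\|V^k\|$ and $\|\eta^k\|$ are bounded.

Average (12) and pass to a subsequence. The averages of $g^k$ converge to an element of $\partial^\circ f(\bar s)$. By (4), those of $V^k$ converge to an element of $\mathcal G(\mathcal Y(\bar s))$. Averaging the inequalities $\langle\eta^k,c-\hat s^k\rangle\le0$, $c\in C$, shows that those of $\eta^k$ converge to an element of $N_C(\bar s)$. Finally, (7) shows that the average of $v^k$ is $-\bar w_\nu+o(1)$. ∎

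**Theorem 2 (Fixed penalty).** *Assume A1–A4, and in case (b) assume (Q) throughout $\Phi$. For every $\varepsilon>0$ there is $\bar r$ with the following property. If $r_k\equiv r\ge\bar r$, then from any start every accumulation point of $\{s^k\}$ lies within $\varepsilon$ of a stationary point.*

*Proof.* Otherwise there are runs with constant penalties tending to infinity, each with an accumulation point farther than $\varepsilon$ from every stationary point. By Lemma 4, suitable tails of these runs have errors tending to zero. By Lemma 7, a subsequence of those accumulation points converges to a stationary point. This is a contradiction. ∎

### 4.4 Observations and extensions

(I) Since $\mathcal N$ may be any subspace, both theorems hold for multistage programs on finite scenario trees.

(II) The regularizers can be separated from the constraints. Consider a term $\psi(\|Us_i+u\|)$, or a spectral term with an affine inner map. Add its argument to scenario $i$ as a variable defined by a linear equation. Put a copy of that variable in a new block, constrained to a large Euclidean or spectral-norm ball, and move the term there. Let $\mathcal N$ require the two copies to agree.

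This preserves A1–A4, (Q) and stationarity, and Step 2 remains an averaging step. The new blocks are solved by scalar thresholding, after a singular value decomposition in case (b). For convex $f_i$, each iteration then needs one convex conic program per scenario. The same is true for $C^2$ costs once $r_k$ is large.

(III) For definable data, the hypothesis of Theorem 1(ii) holds after adding $\langle c,s\rangle$ to $f$, for almost every $c\in\mathcal N$. Indeed, Sard's theorem makes the perturbed $F|_M$ a Morse function on each manifold of Lemma 3. Its critical set is then discrete and definable, hence finite.

## 5 The sparse two-stage mean-variance model

The portfolio model of [21] minimizes
$$x^TQ_1x+\lambda\|x\|_0+\frac1K\sum_{i=1}^Ky_i^TQ_{2,i}y_i,\qquad\lambda>0.$$
The vectors $x$ and $y_i$ lie in the unit simplex, satisfy linear lower bounds on the expected return, and obey $\|x-y_i\|\le\tau_i$.

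Condition (Q) fails whenever $x$ has a zero entry, because of the constraint $x\ge0$. Case (a) does not need it.

**Corollary 1.** *Suppose that this model satisfies A1 and that $Q_1$ and all $Q_{2,i}$ are positive definite. Under (2), from any starting point, the whole PHM sequence converges to a local minimizer. This holds with or without the splitting in (II).*

*Proof.* The quadratic cost is strictly convex on $\Phi$, so each pattern has at most one stationary point. Apply Theorem 1(ii) and Proposition 1(i). ∎

## 6 Necessity of the penalty rule

**Theorem 3.** *Let $\{r_k\}$ be positive and nondecreasing. Conclusion (i) of Theorem 1 holds for every problem satisfying A1, A2, A3(a) and A4, and for every start, if and only if $r_k\to\infty$ and $\sum_k1/r_k=\infty$.*

*Proof.* Sufficiency is Theorem 1.

Suppose $\sum_k\gamma_k<R<\infty$. Take one scenario with cost $x$ on $[-R,R]$, and start at $0$. The iterates converge to $-\sum_k\gamma_k$, which is not stationary.

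Suppose $\gamma_k\ge\gamma>0$. Take two equally likely scenarios on $[-1,1]$, with costs $2|x|$ and $-|x|$. Only $0$ is stationary, so conclusion (i) would give $\hat s^k\to0$. But every global solution of the second subproblem has absolute value at least $\min\{\gamma,1\}$. ∎

The last example uses a concave kink. The next shows that $\ell_0$ terms alone can make arbitrarily large fixed penalties fail.

**Proposition 2.** *There is a two-scenario problem in the plane, with linear costs and two $\ell_0$ terms, that satisfies A1–A4 and satisfies (Q) everywhere, with the following property. Let $m\ge100$ be an integer and let $m<\sqrt r<m+\frac15$. Then the PHM with $r_k\equiv r$ and exact subproblem solutions has an orbit of period $m$ containing no stationary point.*

*Proof.* Take unit vectors $n_1,n_2$ with $n_1^Tn_2=0.8$. Describe a vector $x$ by the coordinates $(a,b)=(n_1^Tx,n_2^Tx)$, so that
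$$\|x\|^2=(a^2-1.6ab+b^2)/0.36.$$
Let $p_1=0.1$ and $p_2=0.9$, and let both scenario sets be the unit disc. Both scenarios have cost $c^Tx$, where $c$ has coordinates $(0.2,0.295)$. Scenario 1 also has the regularizer $\frac12\|n_1^Tx\|_0+8\|n_2^Tx\|_0$. Condition (Q) holds because $n_1,n_2$ are independent and both lines $n_j^Tx=0$ meet the circle transversally.

Measure lengths in units of $m/r$, and put
$$\tau=\frac{\sqrt r}m\in\Big(1,1+\frac{0.2}m\Big),\qquad(\alpha,\beta)=\frac{(0.2,0.295)}m.$$
All points below have coordinates of size at most $8$, so the disc constraints are inactive.

Let $\xi^k$ be the common first-stage vector minus $c/r$, and let $\zeta^k=\xi^k-w_1^k/r$. Write the solution of scenario 1 as $\zeta^k+e^k$. Step 2 gives $w_1^{k+1}/r=0.9e^k$ and
$$\xi^{k+1}=\xi^k-(\alpha,\beta)+0.1e^k,\qquad\zeta^{k+1}=\xi^{k+1}-0.9e^k.$$

For $\zeta=(a,b)$, scenario 1 has four options: stay at $\zeta$, project onto $a=0$, project onto $b=0$, or move to the origin. Up to a common factor and an additive constant, their costs are
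$$17\tau^2,\qquad a^2+16\tau^2,\qquad b^2+\tau^2,\qquad\|\zeta\|^2.$$
Start with $w^0=0$ and $\xi^0=(1,-4.39+\beta)$. Comparing these costs gives a unique choice at each step:

| $k$ | $\zeta^k$ | choice | $e^k$ |
|---|---|---|---|
| $0$ | $(1,\,-4.39+\beta)$ | project onto $a=0$ | $(-1,-0.8)$ |
| $1$ | $(1.8-\alpha,\,-3.75)$ | project onto $b=0$ | $(3,3.75)$ |
| $2$ | $(-1.5-2\alpha,\,-7.47-\beta)$ | stay | $0$ |
| $3\le k<m$ | $\xi^0+(m-k)(\alpha,\beta)$ | stay | $0$ |

In the last row, $a\ge1+\alpha>\tau$ and $b\le-4.095<-4\tau$.

Since $0.1(e^0+e^1)=m(\alpha,\beta)$, we have $\xi^m=\xi^0$ and $w^m=0$. Every first-stage iterate lies inside the disc and off both lines. As $c\ne0$, none is stationary. ∎

## 7 Conclusions

Under A1–A4, and with the basic qualification for spectral terms, progressive hedging reaches stationary points of discontinuous stochastic conic programs without smoothing or inner loops. Among nondecreasing penalty rules, (2) describes exactly those that work for the whole class.

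The results are asymptotic and give no rate. They do not cover every lower semicontinuous regularizer allowed in the model of [21]. They also leave open rank penalties at points where (Q) fails, for example when the penalized matrix is constrained to be positive semidefinite and is singular.
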